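# Trading Width for Data in Normalized Residual Networks: A Sharp Law for Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Expansion directions found in wider residual networks have been observed to transfer better to unseen data. Existing alignment certificates assume this effect. We derive it for Gaussian multi-index classification and determine how much data width can replace. Consider any such problem in dimension $d$ with generative leap exponent at most $k$. We grow a normalized residual network of width $\Theta(N)$, with a prescribed polynomial activation, by small function-preserving insertions trained with one-pass SGD on the cross-entropy loss. It approaches the Bayes risk from
$$\widetilde O\big(d^{k-1/2}/\sqrt N+d^{k/2}\big)$$
samples. Width alone therefore moves SGD from the familiar rate $d^{k-1}$ to $d^{k/2}$, which matches the low-degree lower bound for efficient algorithms. We also prove a matching lower bound at every width. On a hidden parity, the first-order dynamics of an input-layer insertion fail below this curve, for every top network with a Jacobian of bounded degree and every adaptive step-size schedule under a stability cap. Up to logarithms, the best attainable effective alignment dimension is linear in $N$ until $N=d^{k-1}$ and constant afterwards.

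## 1 Introduction

A function-preserving expansion adds a block with zero output and lets the training data decide how to switch it on. The expansion is useful only if that decision also holds on new data. A theory of width scaling should say how many samples this takes, and how the number changes in a wider network.

Cheng et al. (2026) proposed that width makes the improving direction easier to observe. J. Zhang et al. (2026) quantified this proposal through the *effective alignment dimension* $d_{\rm align}$, which controls the probability that training and test gradients disagree. Their measurements show $d_{\rm align}$ increasing with width. Their theory obtains linear growth by assuming suitable behavior of the gradient mean and covariance, and it certifies the sign of one infinitesimal step.

Three questions remain. Does linear growth follow from an actual network and data distribution? Does it reduce the data needed to learn? Where does the benefit end?

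We answer these questions for Gaussian multi-index models, the standard setting for the theory of feature learning. Their difficulty is measured by the generative leap exponent $k$. Tailored spectral algorithms need about $d^{k/2}$ samples, and low-degree algorithms cannot use polynomially fewer (Damian, Lee and Bruna 2025). To our knowledge, no gradient-trained network was known to reach this rate on all such models. We show that a sufficiently wide one does.

**Contributions.** ❶ We give a general condition under which SGD on an inserted block finds the population expansion direction. ❷ We prove an end-to-end test-risk guarantee for every multi-index classification problem, including staircases and parities, along a width–data curve that ends at the optimal exponent $k/2$. ❸ We prove that the curve is tight for input-layer insertions, and we determine the optimal $d_{\rm align}$ at each width.

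## 2 Related Work

Online SGD on a single neuron needs about $d^{k-1}$ samples at information exponent $k$ (Ben Arous, Gheissari and Jagannath 2021). Abbe, Boix-Adserà and Misiakiewicz (2023) obtain the analogous rate for special multi-index targets. For single-index models, $d^{k/2}$ is reached by smoothing the loss (Damian et al. 2023) or by modified gradients with weight perturbation (S. Chen et al. 2026). For multi-index polynomials, B. Zhang et al. (2025) reach the optimal rate at exponent two and leave staircase targets open. We use their view of small-initialization training as power iteration.

The closest general result is the spectral U-statistic of Damian, Lee and Bruna (2025); see also Latourelle-Vigeant and Misiakiewicz (2026). It builds on tensor unfolding (Montanari and Richard 2014; Zheng and Tomioka 2015). Our dynamics can be read as a sketched, streaming version of that statistic, and we borrow its conditioning on directions already found. The second-moment analysis follows work on Oja's algorithm (Jain et al. 2016). Barzilai and Shamir (2026) also derive lower bounds from SGD noise.

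Benefits of overparameterization are known for polynomial targets with random representations (M. Chen et al. 2020), sparse parities with sparse initialization (Edelman et al. 2023), and tensor PCA (Ding et al. 2025). Function-preserving growth goes back to Net2Net (T. Chen, Goodfellow and Shlens 2016), and GradMax grows along singular vectors of a gradient matrix (Evci et al. 2022).

## 3 Assumptions and Notation

The integers $k\ge2$, $r$ and $J$ are fixed, and $d\to\infty$. Constants $c,C>0$ do not depend on $d$ or $N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $|v|_\Sigma^2=v^\top\Sigma v$. The population cross-entropy is $R$, and its Bayes value is $R^*$.

### 3.1 Basic Assumptions

**Assumption 1 (Multi-index data of leap at most $k$).** Samples are i.i.d., with $x\sim\mathcal N(0,I_d)$, $y\in\{1,\dots,J\}$ and $\Pr(y=j\mid x)=\pi_j(U^\top x)$. The unknown $U\in\mathbb R^{d\times r}$ has orthonormal columns, and $\pi$ is a fixed measurable map. Let $Z\sim\mathcal N(0,I_r)$. For every proper subspace $S\subset\mathbb R^r$, there are a class $j$ and a mean-zero polynomial $H$ of degree at most $k$ such that
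$$\mathbb E[\pi_j(Z)H(Z_{S^\perp})\mid Z_S]\not\equiv0 .$$

This holds whenever the generative leap exponent is at most $k$ (Appendix A). No smoothness is required. We write $\bar x=\sqrt d\,x/|x|$ for the normalized input.

A rank-one block reads a vector $\tilde x\in\mathbb R^d$ and, to first order, writes $v\,(w^\top\tilde x)$ with $v\in\mathbb R^N$. Let $q\in\mathbb R^N$ be the activation gradient in the coordinates it writes. The block's gradient signal is $\zeta=q\tilde x^\top$. Linearized at zero, SGD on fresh samples is
$$v_{t+1}=v_t-\eta\,\zeta_tw_t,\qquad w_{t+1}=w_t-\eta\,\zeta_t^\top v_t,\qquad v_0=0,\quad w_0\sim\mathcal N(0,I_d).\tag{1}$$

**Assumption 2 (Moment domination).** Some $\Sigma\succeq0$ satisfies $\mathbb E[(a^\top q)^2(b^\top\tilde x)^2]\le|a|_\Sigma^2|b|^2$ for all $a,b$.

Only Theorem 1 assumes this. For our network we prove it.

### 3.2 Key Alignment Quantities

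Define
$$G=\mathbb E\zeta,\qquad\lambda=\|G\|,\qquad\Lambda=d\|\Sigma\|+\sqrt d\,\|\Sigma\|_F .$$
Let $\Pi$ project onto the right singular vectors of $G$ with singular value at least $\lambda/2$, and let $m$ be its rank.

With $\bar\mu=\operatorname{vec}G$ and $\mathsf C=\operatorname{Cov}(\operatorname{vec}\zeta)$, put
$$d_{\rm align}=\min\Big\{\frac{|\bar\mu|^4}{\bar\mu^\top\mathsf C\bar\mu},\ \frac{|\bar\mu|^4}{\|\mathsf C\|_F^2}\Big\}.$$
This is the quantity of J. Zhang et al. (2026), applied to the weight gradient, as their appendix prescribes for blocks without a bias. The width–data curve is
$$M_*=M_*(N)=\frac{d^{k-1/2}}{\sqrt N}+d^{k/2}.$$

### 3.3 Network and Growth Procedure

Let $N$ be a multiple of $d$. Let $W\in\mathbb R^{N\times d}$ stack $N/d$ independent Haar orthogonal matrices, and let $E=\binom WW$. With $\operatorname{Norm}(z)=\sqrt{2N}z/|z|$, the residual stream starts at $z=\operatorname{Norm}(Ex)=E\bar x$.

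The directions learned so far are the orthonormal columns of $Q\in\mathbb R^{d\times s}$. Put $P=I-QQ^\top$. The inserted block is
$$z\mapsto z+\binom{v}{-v}\tanh(w^\top\tilde x),\qquad\tilde x=\tfrac d{2N}PE^\top z=P\bar x .$$
The top network normalizes its input to $\bar z$, reads $\xi=\frac d{2N}Q^\top E^\top\bar z$, and returns the logits
$$f_{\rm top}=\Theta\,\mathbf c(\xi)+\tfrac12\,g(\xi)\sum_{i=1}^N\big[\phi(\bar z_i)-\phi(\bar z_{N+i})\big].$$
Its components are as follows.

- The head has a bounded weight matrix $\Theta$ and a dictionary $\mathbf c$ of constantly many cosine features.
- The frozen gate is $g(\xi)=a\cos(b^\top\xi+b_0)$. Here $a$ is a uniform unit vector in $\mathbb R^J$, $b\sim\mathcal N(0,I_s)$, and $b_0$ is uniform on $[0,2\pi]$.
- The activation $\phi$ is the degree-$k$ polynomial defined in (2). It depends only on $(k,r,d)$ and tends to a multiple of the $k$th Hermite polynomial.

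When $v=0$, the two halves of the sum cancel. Drawing a new $W$, a new gate and a new block therefore preserves the function exactly.

Starting from an empty $Q$, repeat the following steps $r$ times, and then repeat Step 1 once more.

1. **Fit** $\Theta$ by averaged projected SGD on $d$ fresh samples.
2. **Expand** with a fresh $W$ and gate, and a block with $v=0$ and $w\sim\mathcal N(0,\iota^2I_d)$.
3. **Train** $(v,w)$ by $T$ steps of SGD on the cross-entropy, with one fresh sample per step and constant step size $\eta$.
4. **Keep** $Pw/|Pw|$ as a new column of $Q$, and remove the block.

## 4 Main Results

### 4.1 Main Theorems

We begin with a result that holds for any reference model and data distribution satisfying Assumption 2.

**Theorem 1 (Finite-sample transfer of an expansion direction).** Under Assumption 2, let $(v_t,w_t)$ follow (1). Let $(\bar v_t,\bar w_t)$ follow (1) from the same start with $G$ in place of $\zeta_t$. If
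$$h:=\eta\lambda T\ge4\log d\qquad\text{and}\qquad\chi:=\eta^2T\Lambda\le\tfrac1{32},$$
then
$$\mathbb E|w_T-\bar w_T|^2\le32(m+1)\chi\,(1+\eta\lambda)^{2T}.$$
If also $m=O(1)$ and $\chi\to0$, then with probability $1-o(1)$,
$$v_T^\top Gw_T<0,\qquad|w_T|\ge1,\qquad|(I-\Pi)w_T|=o(|w_T|).$$

The quantity $v^\top Gw$ is the first-order change in population risk. Thus $T\gg(\Lambda/\lambda^2)\log^2d$ samples suffice to find a direction that transfers. Our main theorem evaluates this ratio and applies to the actual nonlinear training run.

**Theorem 2 (Learning along the width–data curve).** Under Assumption 1, fix $\varepsilon,\delta>0$. There are a dictionary, a bound on $\Theta$, and constants $C_1,C_2$, all independent of $d$, $N$ and $U$, with the following property. Let $d\log^{k+1}d\le N\le d^k$, and set
$$T=\lceil M_*\log^4d\rceil,\qquad\eta=\frac{C_1\log d}{T}\sqrt{\frac{d^{k-1}}N},\qquad\iota=d^{-C_2}.$$
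For all large $d$, with probability at least $1-\delta$, the growth procedure returns $Q$ and a predictor $f$ with
$$\|QQ^\top-UU^\top\|\le\varepsilon,\qquad R(f)\le R^*+\varepsilon .$$
It uses $O(M_*\log^4d)$ samples in total.

For $N\ge d^{k-1}$, this is $\widetilde O(d^{k/2})$. At leap exponent exactly $k$, Damian, Lee and Bruna (2025, Theorem 1) show that polynomials of degree $O(\log^2d)$ cannot detect the hardest leap from $d^{k/2-\epsilon}$ samples, for any fixed $\epsilon>0$. The final exponent is optimal in that sense.

The rest of the curve is also tight. Consider the *hidden parity*
$$y=\operatorname{sign}\prod_{i=1}^k(U^\top x)_i,$$
with Haar-random $U\in\mathbb R^{d\times k}$. Its leap exponent is $k$. A binary classifier with zero logit has activation gradient $q=y\,\Phi(\bar x)$, where $-2\Phi$ is the Jacobian of the logit.

**Theorem 3 (Width is necessary).** Fix $K$ and $\epsilon\in(0,1)$, and let $N\ge d$. Let $\Phi\ne0$ be any $\mathbb R^N$-valued polynomial map of degree at most $K$, chosen independently of $U$, and put $\Sigma=\mathbb E\Phi\Phi^\top$. Run (1) on the hidden parity with $\zeta=y\,\Phi(\bar x)\bar x^\top$. Allow any step sizes
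$$0\le\eta_t\le(\sqrt d\,\|\Sigma\|_F)^{-1/2},$$
which may depend on $U$ and on the past. Then, with probability $1-o(1)$,
$$\max_{t\le d^{-\epsilon}M_*}\frac{|U^\top w_t|^2}{|w_t|^2}\le d^{-\epsilon/8}.$$

The cap exceeds the step size of Theorem 1 by a factor of at least $\sqrt T$. For the parity, the optimal first head is $\Theta=0$. With this head, the linearization of our first round is one instance of Theorem 3.

### 4.2 The Role of Width

**Corollary 4 (Linear growth and saturation of $d_{\rm align}$).**

(i) With the probability in Theorem 2, every round satisfies $d_{\rm align}\ge c\,(M_*\log d)^{-2}$.

(ii) On the hidden parity, let $\Phi\ne0$ be any square-integrable $\mathbb R^N$-valued map independent of $U$. For large $d$, with probability at least $1-\delta$, we have $d_{\rm align}\le C(\delta M_*)^{-2}$.

Part (ii) covers top networks of any depth and activation. On this problem the best attainable alignment dimension, and the corresponding sample size $M$, satisfy
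$$\boxed{\ d_{\rm align}=\widetilde\Theta\Big(\frac{\min\{N,d^{k-1}\}}{d^{2k-1}}\Big),\qquad M=d_{\rm align}^{-1/2}\,d^{o(1)}\ }$$

Each stream coordinate carries a weak measurement of the hidden directions. These measurements add coherently, giving $\lambda^2\asymp N/d^{k-1}$. Their noise is nearly uncorrelated, giving $\Lambda=\widetilde O(\sqrt{Nd})$. Quadrupling the width therefore halves the data requirement. The gain ends at $N\asymp d^{k-1}$, when the coordinates exhaust the polynomials of degree $k-1$.

SGD benefits because it computes train–test alignments implicitly. The leading term of $w_T-w_0$ in (1) is $\eta^2\sum_{s<t}\zeta_t^\top\zeta_sw_0$. Each gradient is compared with gradients from other samples and never with itself.

## 5 Conclusion

For multi-index data, width replaces samples at a square-root rate until the computational threshold $d^{k/2}$ is reached. The linear growth of $d_{\rm align}$ becomes a theorem in this setting, with an explicit point of saturation.

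The upper bound uses Gaussian inputs, a designed activation, polynomially small initialization and staged training. The lower bound concerns the first-order dynamics of a block that reads the input linearly. Blocks that read nonlinear representations may obey a different law. We report no experiments, and we do not claim that this mechanism explains the measurements made on language models.

# Supplementary Material

## A Problem Setup and Notation

**Spherical harmonics.** Let $P_j$ project $L^2(\bar x)$ onto the spherical harmonics of degree $j$. Their dimension $D_j$ is nondecreasing in $j$, and $D_j\asymp d^j$ for fixed $j$. The reproducing kernel $K_j$ is the Gegenbauer polynomial satisfying, for unit $\omega$,
$$\mathbb E[K_j(\omega^\top\bar x)F(\bar x)]=(P_jF)(\sqrt d\,\omega).$$
We have $K_j(\sqrt d)=D_j$ and $|K_j(0)|\le Cd^{j/2}$, with $K_j(0)=0$ for odd $j$. Define
$$D=d^{k-1},\qquad\gamma=(400kr)^{-1/4},\qquad\mathcal T=\sum_{j<k}\gamma^jP_j,\qquad\phi'=D^{-1/2}\sum_{j<k}\gamma^jK_j.\tag{2}$$
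The constant term of $\phi$ cancels in the network.

**Hypercontractivity** (Beckner 1992). A polynomial $F$ of degree at most $K$ on the sphere satisfies $\|F\|_p\le(p-1)^{K/2}\|F\|_2$ for $p\ge2$. By Minkowski's inequality, this extends to vector-valued $F$. We use two consequences:

- For every fixed $A$, we have $|F|\le C(\log d)^{K/2}\|F\|_2$ outside an event of probability $d^{-A}$.
- By Paley–Zygmund, $|F|^2\ge\frac12\|F\|_2^2$ with probability at least $c$.

**Matrix concentration** (Tropp 2012). Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $L$. Then
$$\Pr(\|Y\|\ge t)\le n2^{-t/L}\quad\text{for }t\ge6\|\mathbb EY\|,\tag{3}$$
$$\Pr(\|Y-\mathbb EY\|\ge t)\le2n\exp\Big(-\frac{t^2}{2L\|\mathbb EY\|+Lt}\Big).\tag{4}$$

**The leap exponent.** Damian, Lee and Bruna define a flag $0=S_0\subset S_1\subset\dots\subset\mathbb R^r$. The space $S_{i+1}$ adds to $S_i$ the span of the first nonzero conditional Hermite tensor of $Z_{S_i^\perp}$ given $(y,Z_{S_i})$. The exponent $k^\star$ is the largest order that occurs.

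Given a proper subspace $S$, choose $i$ with $S_i\subset S$ and $S_{i+1}\not\subset S$. In a basis adapted to $S$, some function of $(y,Z_{S_i})$ then correlates with a Hermite monomial of degree at most $k^\star$ that involves $Z_{S^\perp}$. Its factor in $Z_{S^\perp}$ is the polynomial $H$ in Assumption 1.

## B Proof of Theorem 1

Put $\kappa=\|\Sigma\|$, $\tau=\|\Sigma\|_F$ and $\epsilon_0=\chi/h=\eta\Lambda/\lambda\le1$. Assumption 2 gives $\lambda^2\le\kappa$. Hence
$$\eta\lambda\le\eta\kappa/\lambda\le\epsilon_0/d,\qquad\eta^2\tau^2/\lambda^2\le\epsilon_0/d.\tag{5}$$

**Decomposition.** Let $v_t^\circ$ be the component of $v_t$ orthogonal to $\operatorname{range}G$. The vector $\theta_t=(v_t-v_t^\circ,w_t)$ lies in a space of dimension at most $2d$, and
$$\theta_{t+1}=B\theta_t+\Delta_t,\qquad B=I-\eta\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},$$
where the $\Delta_t$ are martingale differences.

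Set $\rho=1+\eta\lambda$, $\rho_1=1+\eta\lambda/2$ and $b_t=m\rho^{2t}+d\rho_1^{2t}$. The eigenvalues of $B$ lie in $[0,\rho]$, and at most $m$ exceed $\rho_1$. On this space, therefore, $\operatorname{tr}B^{2t}\le2b_t$ and $\mathbb E|B^t\theta_0|^2\le b_t$.

For a unit vector $e$, Assumption 2, Minkowski and Cauchy–Schwarz give
$$\mathbb E(e^\top\Delta_t)^2\le\eta^2\,\mathbb E\big[\kappa|w_t|^2+|v_t|_\Sigma^2\big]\le n_t:=2\eta^2\,\mathbb E\big[\kappa|\theta_t|^2+|v_t^\circ|_\Sigma^2\big].\tag{6}$$
The process $v_t^\circ$ is a martingale, so Assumption 2 also gives
$$\mathbb E|v_{t+1}^\circ|_\Sigma^2\le\mathbb E|v_t^\circ|_\Sigma^2+\eta^2\tau^2\,\mathbb E|\theta_t|^2.\tag{7}$$

**Induction.** Suppose $\mathbb E|\theta_s|^2\le2b_s$ for $s<t\le T$. Since $\sum_{j<s}b_j\le b_s/(\eta\lambda)$, equations (5)–(7) yield $n_s\le8\epsilon_0\eta\lambda b_s/d$. Since $\rho^2-\rho_1^2\ge\eta\lambda$ and $m\le d$,
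$$\sum_{s<t}b_sb_{t-1-s}\le m^2t\rho^{2t}+\frac{2md\rho^{2t}}{\eta\lambda}+d^2t\rho_1^{2t}\le d\Big(t+\frac2{\eta\lambda}\Big)b_t .$$
Martingale differences are orthogonal, so
$$\mathbb E|\theta_t-B^t\theta_0|^2\le2\sum_{s<t}n_sb_{t-1-s}\le16\epsilon_0(h+2)b_t\le32\chi b_t.$$
They are also orthogonal to $\theta_0$. Thus $\mathbb E|\theta_t|^2\le2b_t$, which closes the induction. Finally, $(\rho_1/\rho)^{2T}\le e^{-h/2}\le d^{-2}$, so $b_T\le(m+1)\rho^{2T}$. This proves the first claim.

**Direction.** Let $(\lambda_i,e_i)$ be the singular values and right singular vectors of $G$, with $\lambda_1=\lambda$. Then
$$\bar w_T=\tfrac12\sum_i\big[(1+\eta\lambda_i)^T+(1-\eta\lambda_i)^T\big](e_i^\top w_0)e_i,$$
$$\bar v_T^\top G\bar w_T=-\tfrac14\sum_i\lambda_i\big[(1+\eta\lambda_i)^{2T}-(1-\eta\lambda_i)^{2T}\big](e_i^\top w_0)^2.$$
Hence $|\bar w_T|\ge\rho^T|e_1^\top w_0|/2$ and $\mathbb E|(I-\Pi)\bar w_T|^2\le\rho^{2T}/d$. Also $\bar v_T^\top G\bar w_T\le-\lambda(\rho^{2T}-1)(e_1^\top w_0)^2/4$.

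The variable $e_1^\top w_0$ is standard normal, and $\rho^T\ge d^2$. When $m=O(1)$ and $\chi\to0$, we have $|B^T\theta_0|=O_P(\rho^T)$ and $|\theta_T-B^T\theta_0|=o_P(\rho^T)$. The remaining claims follow. ∎

**A stability bound for later use.** From an arbitrary deterministic start, (6) and (7) show that the expectation of $|\theta_t|^2+(\sqrt d/\tau)|v_t^\circ|_\Sigma^2$ grows by a factor of at most $\rho^2+4\eta^2\Lambda$ per step. Each step increases $\mathbb E|v_t^\circ|^2$ by at most $\eta^2\operatorname{tr}\Sigma\;\mathbb E|\theta_t|^2$. Thus, for $t\le T$,
$$\mathbb E|(v_t,w_t)|^2\le C\sqrt d\,(1+\eta^2T\operatorname{tr}\Sigma)\,e^{2h}\,|(v_0,w_0)|^2.\tag{8}$$

## C Proof of Theorem 2

We show by induction that, after $s$ rounds,
$$\|Q-US\|=o(1)\quad\text{for some }S\in\mathbb R^{r\times s}\text{ with orthonormal columns}.\tag{9}$$
Each round will fail with probability at most $\delta/(2r)+o(1)$. Assume (9) with $s<r$, and condition on the previous rounds.

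### C.1 The activation gradient and its noise

The vector $(v,-v)$ is orthogonal to the range of $E$. To first order, adding it changes neither the norm of the stream nor $\xi$. Therefore
$$q=\psi\,\Phi(\bar x),\qquad\Phi(\bar x)=\phi'(W\bar x),\qquad\psi=g(\xi)^\top(p(\xi)-e_y),$$
where $p=\operatorname{softmax}(\Theta\mathbf c)$ and $\xi=Q^\top\bar x$. Since $\psi^2\le2$, Cauchy–Schwarz and hypercontractivity verify Assumption 2 with $\Sigma=2\cdot3^k\,\mathbb E\Phi\Phi^\top$.

**Lemma 5.** With probability $1-o(1)$ over $W$, we have $\Lambda\le C(N/D)M_*\log d$.

*Proof.* Let $\omega_i$ be the rows of $W$, and put $f_i=\phi'(\omega_i^\top\bar x)$. The matrix $\mathbb E\Phi\Phi^\top$ is the Gram matrix of the $f_i$. It has the same nonzero spectrum as $\sum_if_i\otimes f_i$, which acts on a space of dimension $O(D)$.

Within one orthogonal block, the Gram matrix has diagonal entries $O(1)$ and off-diagonal entries $D^{-1}\sum_{j<k}\gamma^{2j}K_j(0)=O(1/d)$. Each block therefore contributes an operator of norm $O(1)$. Moreover, $\mathbb E_W f_i\otimes f_i=\mathcal T^2/D\preceq I/D$.

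By (3), $\|\Sigma\|\le C(\log d+N/D)$ with probability $1-o(1)$. Now use $\|\Sigma\|_F^2\le\|\Sigma\|\operatorname{tr}\Sigma\le CN\|\Sigma\|$ and $D\ge d$ to obtain
$$\Lambda\le C\log d\,\big(\sqrt{dN}+N\sqrt{d/D}\big)=C(N/D)M_*\log d.\qquad∎$$

### C.2 The signal in the Gaussian limit

Let $\bar\pi=\mathbb E[\pi(Z)\mid S^\top Z]$. With $g$ and $p$ evaluated at $S^\top Z$, define
$$F_\infty=g^\top(p-\pi)=F^*+F^e,\qquad F^*=g^\top(\bar\pi-\pi),\qquad F^e=g^\top(p-\bar\pi).$$
Write $F_j^*$ for the Hermite component of degree $j$, and set
$$\beta^2=\sum_{j=1}^k\gamma^{2(j-1)}\|F_j^*\|_2^2.$$

**The gate exposes a signal.** For the polynomial $H$ of Assumption 1,
$$\langle F^*,H\rangle=-a^\top\mathbb E\big[\cos(b^\top S^\top Z+b_0)\,\mathbb E[\pi H\mid S^\top Z]\big].$$
The expectation is analytic in $(b,b_0)$. By uniqueness of Fourier transforms, it is not identically zero. Thus $\beta>0$ for almost every gate.

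Rotations act continuously on Gaussian $L^2$, so $\beta$ is continuous in $S$. The set of frames $S$ is compact. The reverse Fatou lemma along convergent sequences of frames gives $\sup_S\Pr(\beta\le t)\to0$ as $t\to0$. Hence there is a constant $\beta_0>0$ such that, for every $S$,
$$\beta\ge\beta_0\quad\text{and}\quad|b|\le1/\beta_0\qquad\text{with probability at least }1-\delta/(2r).$$
We work on this event. Note that $\beta_0$ does not depend on the head.

**The head removes what is already known.** Put $\varepsilon_1=\beta_0/(20\sqrt r)$ and $\varepsilon_2=\min\{\varepsilon_1^2/4,\varepsilon/2\}$.

Bounded logits approach the conditional entropy of $y$ given $S^\top Z$. Cosine features have dense span in Gaussian $L^2$, and the loss is Lipschitz in the logits. So for each $S$, some finite cosine head has risk less than this entropy plus $\varepsilon_2$. Both the risk and the entropy are continuous in $S$. By compactness, one finite dictionary for each $s\le r$ and one bound on $\Theta$ work for all $S$.

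Step 1 is a bounded convex Lipschitz problem, so its expected optimization error is $O(d^{-1/2})$. By (9), replacing $Q^\top\bar x$ with $S^\top U^\top x$ changes the risk of every admissible head by $o(1)$. With probability $1-o(1)$, therefore,
$$\mathbb E\operatorname{KL}(\bar\pi\,\|\,p)\le\varepsilon_2+o(1).\tag{10}$$
Pinsker's inequality gives $\|F^e\|_2\le\varepsilon_1$.

**A spectral gap.** Add an independent Gaussian coordinate $Z_{r+1}$, which represents an irrelevant direction. Let $\mathcal T_\infty$ be (2) with Hermite projections in place of the $P_j$. For a unit vector $u\in\mathbb R^{r+1}$ orthogonal to the columns of $S$, write $Z_u=u^\top Z$. Multiplication by $Z_u$ equals $\partial_u+\partial_u^*$, the sum of the Hermite lowering and raising operators.

Because $\mathbb E[F^*\mid S^\top Z]=0$, every Hermite monomial of $F^*$ involves a direction of $\mathbb R^r$ orthogonal to $S$. Summing over an orthonormal basis of these directions gives
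$$\sum_u\|\mathcal T_\infty\partial_uF^*\|_2^2\ge\beta^2.$$
For every unit $u$ orthogonal to $S$,
$$\|\mathcal T_\infty\partial_u^*F^*\|_2^2\le\sum_{j=1}^{k-2}\gamma^{2(j+1)}(j+1)\|F^*_j\|_2^2\le k\gamma^4\beta^2=\frac{\beta^2}{400r},$$
and $\|Z_uF^e\|_2=\|F^e\|_2\le\beta/(20\sqrt r)$. Consequently,
$$\max_{u\in\mathbb R^r,\ u\perp S,\ |u|=1}\|\mathcal T_\infty[Z_uF_\infty]\|_2\ge\frac{0.9\beta}{\sqrt r},\qquad\|\mathcal T_\infty[Z_{r+1}F_\infty]\|_2\le\frac{0.1\beta}{\sqrt r}.\tag{11}$$

### C.3 The signal at finite width

**Lemma 6.** On the events above, with probability $1-o(1)$ over $W$,
$$cN/D\le\lambda^2\le3N/D,\qquad m\le r,\qquad\|(I-UU^\top)\Pi\|=o(1).$$

*Proof.* Let $F=\mathbb E[\psi\mid\bar x]$ and $\mu(\omega)=(\mathcal T[F\bar x])(\sqrt d\,\omega)\in\mathbb R^d$. These functions are independent of the fresh $W$. By (2),
$$\frac DN\,G^\top G=P\Big(\frac1N\sum_i\mu(\omega_i)\mu(\omega_i)^\top\Big)P.$$
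The middle factor has mean $\mathsf M$, where $u^\top\mathsf Mu=\|\mathcal T[F\,u^\top\bar x]\|_2^2\le2|u|^2$.

*Concentration.* The function $F$ depends only on the projection of $\bar x$ onto $\mathcal V=\operatorname{range}U+\operatorname{range}Q$. Split $\mu=\mu_{\mathcal V}+\mu_\perp$. Invariance under orthogonal maps that fix $\mathcal V$ and $\omega$ shows that $\mu_\perp(\omega)$ is parallel to $\omega_\perp$.

We have $\mathbb E|\mu_{\mathcal V}|^2\le4r$ and $\mathbb E|\mu_\perp|^2\le2d$. By hypercontractivity, outside an event of probability $d^{-A}$, all rows satisfy
$$|\mu_{\mathcal V}(\omega_i)|^2+|\mu_\perp(\omega_i)|^2/d\le C\log^{k-1}d,\qquad|\omega_{i,\perp}|^2\ge\tfrac12.$$
The rows of one block are orthonormal. For unit $u$, this gives
$$\frac1d\sum_{i\in\text{block}}(u^\top\mu(\omega_i))^2\le2\max_i|\mu_{\mathcal V}(\omega_i)|^2+\frac4d\max_i|\mu_\perp(\omega_i)|^2\le C\log^{k-1}d.$$
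Truncating each block at this norm changes its mean by $o(1)$, since $\mu$ is polynomially bounded and $A$ is arbitrary. There are at least $\log^{k+1}d$ blocks. By (4), the middle factor equals $\mathsf M+o(1)$ in operator norm with probability $1-o(1)$.

*The mean.* Replace $\xi$ with $S^\top U^\top\bar x$ in $\psi$. The functions $g$ and $p$ have bounded Lipschitz constants. By (9), this changes $F$ by $o(1)$ in $L^4$, and hence changes $\mathsf M$ by $o(1)$.

The new matrix commutes with all orthogonal maps that fix $\operatorname{range}U$ pointwise. It is therefore block diagonal, is scalar on the complement of $\operatorname{range}U$, and is determined by $r+1$ coordinates.

By invariance, projecting a function of these coordinates onto polynomials of degree at most $j$ gives a polynomial in the same coordinates. The projection is determined by a Gram matrix of fixed size and finitely many moments against $\psi$. All of these are within $o(1)$ of their Gaussian values, because $\bar x_i-x_i\to0$ in every $L^p$. So the quadratic form is $\|\mathcal T_\infty[Z_uF_\infty]\|_2^2+o(1)$ on unit vectors.

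*Conclusion.* By (9) and (11), $(D/N)G^\top G$ is within $o(1)$ of a block-diagonal matrix. Its block on $\operatorname{range}U$ has norm at least $0.81\beta^2/r$, and its other block has norm at most $0.01\beta^2/r$. Weyl's inequality gives the first two claims. Projecting each eigenvector equation onto the complement of $\operatorname{range}U$ gives the third. ∎

### C.4 From the linear recursion to SGD

By Lemmas 5 and 6, a sufficiently large $C_1$ gives
$$4\log d\le h\le C\log d,\qquad\chi\le\frac{CM_*\log^3d}{T}=o(1).$$
Theorem 1 applies. Started at scale $\iota$, the linear iterate $w_T$ has norm at least $\iota$ and makes an angle $o(1)$ with both $\operatorname{range}U$ and $\operatorname{range}P$.

Write $\vartheta=(v,w)$. We have $|\bar x|=\sqrt d$, and the network's derivatives near $\vartheta=0$ are polynomially bounded. Hence an actual SGD step differs from the linear step by at most $d^C|\vartheta|^2$ whenever $|\vartheta|\le d^{-C}$.

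By (8), Markov's inequality and a union bound, with probability $1-o(1)$ every product of consecutive linear update matrices has norm at most $d^C$, after enlarging $C$. Take $C_2$ large. Unrolling the recursion shows by induction that $|\vartheta_t|\le2d^C|\vartheta_0|$, and that the two trajectories differ by at most
$$4Td^{4C}|\vartheta_0|^2=o(\iota).$$
The new column of $Q$ is thus within $o(1)$ of $\operatorname{range}U$. It is orthogonal to the previous columns, so (9) holds for $s+1$.

After $r$ rounds, $S$ is orthogonal. Then $\|QQ^\top-UU^\top\|=o(1)$ and $\bar\pi=\pi$. Applying (10) to the last head gives $R(f)-R^*\le\varepsilon/2+o(1)$. The total failure probability is at most $\delta/2+o(1)$. ∎

## D Proof of Theorem 3

We first bound the signal available to features chosen without knowledge of $U$. We then show that steps large enough to amplify this signal amplify the noise faster.

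**Lemma 7.** Let $\Psi(\bar x)$ be a square-integrable vector independent of $U$, and put $\mathcal K=\mathbb E\Psi\Psi^\top$. For the hidden parity,
$$\mathbb E_U\big|\mathbb E[y\Psi]\big|^2\le C\min\big\{d^{-k}\operatorname{tr}\mathcal K,\ d^{-k/2}\|\mathcal K\|_F\big\}.$$
If $\Psi$ has at most $Nd$ coordinates, this is at most $C\|\mathcal K\|_F/M_*$.

*Proof.* The operator $\mathcal C=\mathbb E_U\,y\otimes y$ on $L^2(\bar x)$ commutes with rotations. It acts on harmonics of degree $j$ as the scalar $\|P_jy\|_2^2/D_j$. This scalar vanishes for $j<k$, since $y$ is odd in each of $k$ orthogonal coordinates. Hence $\|\mathcal C\|\le1/D_k$, $\operatorname{tr}\mathcal C=1$ and $\|\mathcal C\|_F\le D_k^{-1/2}$.

The left side of the lemma equals $\operatorname{tr}(\mathcal C\sum_i\Psi_i\otimes\Psi_i)$. The second factor has the same nonzero spectrum as $\mathcal K$, which gives both bounds. For the last claim, use $\operatorname{tr}\mathcal K\le\sqrt{Nd}\,\|\mathcal K\|_F$. ∎

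### D.1 A potential function

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, and put $\sigma=\sigma_d$. Suppose for now that $\sigma>0$. Write $G=G_1+G_2$, where $G_1$ is the projection of $G$ onto the first $d$ eigenvectors.

Let $\Gamma$ have the same eigenvectors as $\Sigma$, with eigenvalues $\min\{\sigma_i,\sigma^2/\sigma_i\}$. Put $\tau^2=\operatorname{tr}(\Gamma\Sigma)=\sum_i\min\{\sigma_i,\sigma\}^2$. Then
$$\Gamma\preceq\Sigma,\qquad\Gamma\Sigma\preceq\sigma^2I,\qquad\sqrt d\,\sigma\le\tau\le\|\Sigma\|_F.$$
Set $\alpha=d^{-\epsilon/4}$, $\varrho=d^{\epsilon/4}/M_*$ and $\lambda_0^2=\varrho\sqrt d\,\tau$. With probability $1-o(1)$ over $U$,
$$\|G_2\|_F\le\lambda_0,\qquad\|\Sigma^{-1/2}G_1\|_F^2\le\varrho d.\tag{12}$$
Both bounds follow from Lemma 7 and Markov's inequality. For the first, hypercontractivity gives $\|\mathcal K\|_F^2\le Cd\sum_{i>d}\sigma_i^2\le Cd\tau^2$. For the second, use $\operatorname{tr}\mathcal K\le d^2$ and $M_*\le2d^{k-1}$.

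Fix such a $U$, and define
$$A=|w|^2,\qquad B=\frac{\sqrt d}\tau|v|_\Gamma^2,\qquad L=\Big(U^\top w,\frac{G_2w}{\lambda_0},\frac{G_2^\top v}{\lambda_0}\Big),\qquad V=|L|^2\Big(\frac1A+\frac1{A+B}\Big).$$
The squared overlap in the theorem is at most $V$. Initially $\mathbb E|L|^2\le k+1$, so $V_0\le\alpha$ with probability $1-o(1)$.

### D.2 One step

Condition on the past, and use primes for updated values. Define
$$\nu_1=\eta^2d|v|_\Sigma^2/A,\qquad\nu_2=\eta^2\sqrt d\,\tau,\qquad\nu=\nu_1+\nu_2.$$
The step-size cap gives $\nu_2\le1$, and $\Gamma\preceq\Sigma$ gives $\nu_1\ge\nu_2B/A$. Expanding (1) gives $A'=A(1+X_1+Y_1)$ and $B'=B+X_B+Y_B$, where
$$X_1=-\frac{2\eta}A(q^\top v)(\bar x^\top w),\qquad Y_1=\frac{\eta^2d}A(q^\top v)^2,$$
$$X_B=-\frac{2\eta\sqrt d}\tau(v^\top\Gamma q)(\bar x^\top w),\qquad Y_B=\nu_2\frac{|q|_\Gamma^2}{\tau^2}(\bar x^\top w)^2.$$

Since $|y|=1$, each of
$$\frac{|\bar x^\top w|}{\sqrt A},\quad|U^\top\bar x|,\quad\frac{|G_2\bar x|}{\lambda_0},\quad\frac{|G_2^\top q|}{\lambda_0\sqrt\sigma},\quad\frac{|v^\top\Gamma q|}{\sigma|v|_\Gamma},\quad\frac{|q^\top v|}{|v|_\Sigma}$$
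is the norm of a bounded-degree polynomial with $L^2$ norm $O(1)$. Here $0/0=0$. Let $\mathcal G$ be the event that all six are at most $\ell=(\log d)^{K+1}$. Its complement has probability smaller than any fixed power of $1/d$. On $\mathcal G$, with $e_d=\ell^2/\sqrt d$,
$$|L'-L|\le2e_d\sqrt A\,(\sqrt{Y_1}+\sqrt{\nu_2}),\qquad|X_1|\le2e_d\sqrt{Y_1},\qquad|X_B|\le2e_d\sqrt{\nu_2AB}.\tag{13}$$

**Lemma 8.** Fix $p\ge1$, and let $d$ be large. If $V\le\alpha$, then $V'\le2\alpha$ on $\mathcal G$. If $\alpha\le V\le1$, then
$$\mathbb E[V'^p\mathbf 1_{\mathcal G}]\le(1+C\varrho/\alpha)V^p.$$

*Proof.* By (13), $A'\ge(1-e_d)A(1+Y_1)$ and $A'+B'\ge(1-2e_d)(A+B)$. Bound the contributions of $L$ and $L'-L$ separately, using $1/A'+1/(A'+B')\le2/A'$ for the latter. On $\mathcal G$, this gives
$$\sqrt{V'}\le(1+Ce_d)\sqrt{V\big(1-\tfrac14\min\{Y_1,1\}\big)}+Ce_d.$$
Since $e_d=o(\sqrt\alpha)$, the first claim follows. If $\nu_1>1$, then $Y_1\ge1/2$ with probability at least $c$, and the second claim follows as well.

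Now suppose $\nu_1\le1$ and $\alpha\le V\le1$. Then $\alpha A/2\le|L|^2\le A$. Put
$$X_0=\frac{L'-L}{|L|},\qquad X_2=\frac{AX_1+X_B}{A+B},\qquad Y_2=\frac{AY_1+Y_B}{A+B},\qquad X=(X_0,X_1,X_2).$$
By (13), $|X|=o(1)$ on $\mathcal G$. Hypercontractivity for the same six polynomials gives $\mathbb E|X|^2\le C\nu/(d\alpha)$.

*The linear terms have small mean.* By (12),
$$|G^\top v|\le\lambda_0|L|+\sqrt{\varrho d}\,|v|_\Sigma,\qquad\|\Gamma^{1/2}G\|\le\sqrt\sigma\,\lambda_0+\sigma\sqrt{\varrho d}.$$
Also $G_2^\top G=G_2^\top G_2$, $\eta\lambda_0=\sqrt{\nu_2\varrho}$ and $\eta^2\sigma d\le\nu_2$. It follows that
$$|\mathbb E(L'-L)|\le\eta\big(2|G^\top v|+|G_2w|\big)\le C\sqrt{\nu\varrho A},$$
$$|\mathbb EX_1|\le C\sqrt{\nu\varrho},\qquad|\mathbb EX_B|\le C\sqrt{\nu\varrho AB}.$$
Thus $|\mathbb E[X\mathbf 1_{\mathcal G}]|\le C\sqrt{\nu\varrho/\alpha}$. The contribution of $\mathcal G^c$ is absorbed by Cauchy–Schwarz.

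*The quadratic terms contract.* Let $\omega=(A+B)/(2A+B)\ge1/2$, and set
$$\bar Y=\omega\min\{Y_1,1\}+(1-\omega)\min\{Y_2,1\}.$$
We claim that $\mathbb E[\bar Y\mathbf 1_{\mathcal G}]\ge c\nu$. By Paley–Zygmund, the first term contributes $c\nu_1$. This suffices when $B\ge A$, because then $\nu_1\ge\nu_2$.

When $B<A$, we have $1-\omega\ge1/3$ and $Y_2\ge Y_B/(2A)$. The event $|q|_\Gamma^2\ge\tau^2/2$ has probability at least $c$, and $\bar x^\top w/\sqrt A$ has bounded density. Hence $Y_2\ge c'\nu_2$ with probability at least $c/2$, which proves the claim.

*Combining the two.* Define
$$\Omega(X)=\Big|\frac L{|L|}+X_0\Big|^2\Big(\frac\omega{1+X_1}+\frac{1-\omega}{1+X_2}\Big).$$
For $|a|\le1/4$ and $b\ge0$, we have $(1+a+b)^{-1}\le(1+a)^{-1}-\frac14\min\{b,1\}$. On $\mathcal G$, this gives $V'/V\le\Omega(X)-\bar Y/8$. Since $\Omega(X)=1+o(1)$,
$$(V'/V)^p\le\Omega(X)^p-\bar Y/16.$$
A second-order Taylor expansion of $\Omega^p$ at zero yields
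$$\mathbb E[(V'/V)^p\mathbf 1_{\mathcal G}]\le1+C\sqrt{\nu\varrho/\alpha}+\frac{C\nu}{d\alpha}-c\nu\le1+C\varrho/\alpha.$$
The last step uses $d\alpha\to\infty$ and maximizes over $\nu$. ∎

If $\sigma=0$, then $G_2=0$. Take $\Sigma^{-1/2}$ on the range of $\Sigma$, set $B=\nu_2=0$, and omit every term involving $G_2$ or $\Gamma$. The same proof applies.

### D.3 Iteration

Let $T=\lfloor d^{-\epsilon}M_*\rfloor$, so that $T\varrho/\alpha\le d^{-\epsilon/2}$. Condition on $V_0\le\alpha$. Freeze the process $V_t$ when it first exceeds $\sqrt\alpha$, and set it to zero if $\mathcal G$ fails up to that step. Lemma 8 gives
$$\mathbb EV_T^p\le(1+C\varrho/\alpha)^T(T+1)(2\alpha)^p\le Cd^{k-1}(2\alpha)^p.$$
By Markov's inequality, the original process exceeds $\sqrt\alpha=d^{-\epsilon/8}$ with probability at most $Cd^{k-1}(2\sqrt\alpha)^p+o(1)$. Taking $p>8k/\epsilon$ completes the proof. ∎

## E Proof of Corollary 4

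Let $\mathcal K=\mathsf C+\bar\mu\bar\mu^\top$ be the second-moment matrix of $\operatorname{vec}\zeta$.

(i) For an independent copy $(q',\tilde x')$, two applications of Assumption 2 give
$$\|\mathsf C\|_F^2\le\|\mathcal K\|_F^2=\mathbb E\big[(q^\top q')^2(\tilde x^\top\tilde x')^2\big]\le d\|\Sigma\|_F^2\le\Lambda^2.$$
Also $\bar\mu^\top\mathsf C\bar\mu\le\Lambda|\bar\mu|^2$, $|\bar\mu|\ge\lambda$ and $\lambda^2\le\Lambda$. Hence $d_{\rm align}\ge(\lambda^2/\Lambda)^2$. Lemmas 5 and 6 give the claim.

(ii) By Lemma 7 and Markov's inequality, $|\bar\mu|^2\le C\|\mathcal K\|_F/(\delta M_*)$ with probability at least $1-\delta$. For large $d$, it follows that $\|\mathsf C\|_F\ge\|\mathcal K\|_F-|\bar\mu|^2\ge\|\mathcal K\|_F/2$. Therefore
$$d_{\rm align}\le\frac{|\bar\mu|^4}{\|\mathsf C\|_F^2}\le C(\delta M_*)^{-2}.\qquad∎$$
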